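# Global Minima of Sparse Dirichlet β-VAEs: Partial Collapse, Unmixing and the Task-Optimal β

Claude

*Autonomous unpublished manuscript*

## Abstract

The global minima of linear Gaussian β-VAEs are known explicitly. For Dirichlet latent variables, existing collapse theory describes only a neighborhood of the collapsed solution. We solve the global problem to leading order for noisy linear mixtures, throughout the sparse regime $a\to0$, $Ka\to\infty$, where $a$ is the prior concentration and $K$ the number of components. The minimal loss has a closed form, which no deeper decoder or richer posterior can improve. Partial collapse occurs sample by sample: for $\beta>1$, a component is retained when its amplitude exceeds $\sigma\sqrt{2\beta\log(1/a)}$ and is discarded otherwise. Every near-minimizer recovers almost all retained abundances up to permutation and scale, and it recovers almost all endmembers once a vanishing fraction of decoder directions is removed. At the critical noise level, the reconstruction attains the Bayes risk as $\beta\downarrow1$, and its relative error diverges for $\beta<1$. The local collapse threshold $\beta_c$ tends to zero there, so collapse is a strict local minimum at every useful $\beta$.

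## 1 Introduction

A β-VAE balances reconstruction against a KL penalty of weight $\beta$ (Kingma and Welling, 2014; Higgins et al., 2017). A large weight causes posterior collapse, in which the latent variable stops depending on the input. Choosing $\beta$ requires knowing what the model keeps at each weight, and whether it keeps the structure of interest.

For linear Gaussian VAEs, the data spectrum gives the answer. A global minimizer keeps a principal direction when its variance exceeds $\beta\sigma^2$ (Lucas et al., 2019; Wang and Ziyin, 2022). Local criteria for dimension-wise collapse also exist for nonlinear Gaussian models (Li, 2026).

Dirichlet VAEs are used when the latent coordinates are proportions, as in topic modeling and hyperspectral unmixing (Burkhardt and Kramer, 2019; Joo et al., 2020). For a prior $\mathrm{Dir}(a\mathbf 1)$ and a linear Gaussian decoder, Doutsas and Figliuzzi (2026a) proved that collapse is a saddle below

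$$\beta_c=\frac{\lambda_{\max}(\mathrm{Cov}\,Y)}{\sigma^2}\,\frac{Ka+1}{Ka^2\psi_1(a)},$$

where $\psi_1$ is the trigamma function. Above $\beta_c$, collapse is a strict local minimum up to the invariances of the decoder. They later extended this criterion to other latent families (2026b). These results do not describe global minimizers, partial collapse, or the best $\beta$ for the task.

Work on recovery concerns other objectives or regimes. Exact maximum likelihood identifies a noisy simplex (Wu et al., 2022), but its Dirichlet variational approximation is observed to lose accuracy at high signal-to-noise ratio (Granot et al., 2023). In dictionary learning, there are global results for noiseless data (Spielman et al., 2012) and stability bounds that scale with the noise norm (Garfinkle and Hillar, 2019). The $\ell_1$ objective also has a local minimum near the truth under noise (Gribonval et al., 2015).

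We treat the Dirichlet objective itself, with no constraint on the decoder weights. If $x_k$ is the amplitude of component $k$ in an observation of dimension $D$, our main formula is

$$\inf\mathcal L_\beta\;\approx\;\frac D2+\sum_{k=1}^K\mathbb E\min\Big\{\frac{x_k^2}{2\sigma^2},\ \beta\log\frac1a\Big\}.$$

Each component is either left in the residual or encoded at a price of $\log(1/a)$ nats. We show that every nearly optimal model makes this choice with the true components. The noise may be much larger in norm than the signal, and the number of active components may be almost linear in $K$.

The level $\sigma\sqrt{2\log(1/a)}$ is classical for sparse estimation in a known basis (Donoho et al., 1992; Donoho and Johnstone, 1994). The cost of locating coefficients is likewise central to the rate–distortion theory of sparse sources (Weidmann and Vetterli, 2012). Our contribution is to show that the Dirichlet β-VAE reaches these limits with an unknown dictionary, and that reaching them forces it to unmix.

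## 2 A global collapse law for sparse Dirichlet β-VAEs

**Problem setup.** Observations follow the linear mixing model

$$Y=X+\sigma\varepsilon,\qquad X=\sum_{k=1}^KZ_kw_k^*=\sum_{k=1}^Kx_ku_k.$$

The abundances $Z$ lie in the simplex $\Delta^{K-1}$, and $\varepsilon\sim\mathcal N(0,I_D)$ is independent of $Z$. Endmember $w_k^*$ has direction $u_k=w_k^*/\|w_k^*\|$ and amplitude $x_k=Z_k\|w_k^*\|$. A common offset can be absorbed by the decoder bias, so we take it as the origin. For a set $S$ of indices, write $X_S=\sum_{k\in S}x_ku_k$.

**Dirichlet β-VAE.** The prior is $p=\mathrm{Dir}(a\mathbf 1_K)$. The posterior is $q(\cdot\mid y)=\mathrm{Dir}(\gamma(y))$, for any measurable $\gamma$. With $z\sim q(\cdot\mid Y)$ and reconstruction $V=Wz+b$, the population objective is

$$\mathcal L_\beta=\frac{\mathbb E\|Y-V\|^2}{2\sigma^2}+\beta R,\qquad R=\mathbb E\,\mathrm{KL}(q(\cdot\mid Y)\,\|\,p).\tag{1}$$

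The infimum is over all encoders, all $W=[w_1,\dots,w_K]\in\mathbb R^{D\times K}$ and all $b\in\mathbb R^D$.

**Sparse regime.** All parameters may depend on $K$, and limits are taken as $K\to\infty$. Set

$$\alpha=Ka,\qquad \ell=\log(1/a),\qquad \tau=\sigma\sqrt{2\beta\ell}.$$

For a fixed constant $C_0$, we assume the following.

- **(A1)** $a\to0$ and $\alpha\to\infty$, at arbitrary rates.
- **(A2)** $Z\sim\mathrm{Dir}(a_1^*,\dots,a_K^*)$, with $a/C_0\le a_k^*\le C_0a$.
- **(A3)** $\|[u_1,\dots,u_K]\|_{\mathrm{op}}\le C_0$, and $\|u_k-u_l\|\ge1/C_0$ for $k\ne l$.
- **(A4)** $\alpha\tau/C_0\le\|w_k^*\|\le C_0\alpha\tau$.

A typical sample mixes on the order of $\alpha$ components, so it is far from pure. The prior may be misspecified, and the dictionary may be coherent or overcomplete. Assumption (A4) selects the range of $\beta$ in which $\tau$ is comparable to a typical active amplitude.

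A *near-minimizer* is a sequence of models with $\mathcal L_\beta\le\inf\mathcal L_\beta+o(\beta\alpha\ell)$. This includes exact minimizers whenever they exist.

**Theorem 1 (Global minimum).** *Assume (A1)–(A4) and $\liminf\beta>1$. Then*

$$\inf\mathcal L_\beta=\frac D2+\sum_{k=1}^K\mathbb E\min\Big\{\frac{x_k^2}{2\sigma^2},\beta\ell\Big\}+o(\beta\alpha\ell).\tag{2}$$

*The right-hand side is also a lower bound on (1) for every latent space, prior, posterior family and decoder $V=f(z)$.*

*Proof sketch.* Raising one Dirichlet parameter from $a$ to a slowly growing value costs about $\ell$ nats, which gives the upper bound. Conversely, $R$ bounds the information carried by $V$. When $\beta>1$, information about the noise costs more than it gains. Information about the signal costs about $\ell$ nats for each component that it locates. Full details are in Appendix A.3. □

The collapsed model has loss $D/2+\sum_k\mathbb Ex_k^2/(2\sigma^2)+o(\beta\alpha\ell)$, which exceeds (2) by order $\beta\alpha\ell$. A near-minimizer is therefore any model that achieves a fraction $1-o(1)$ of the best improvement over collapse. The next result says what such a model keeps.

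**Theorem 2 (Partial collapse law).** *Under the assumptions of Theorem 1, let $T=\{k:x_k>\tau\}$. Every near-minimizer satisfies*

$$\mathbb E\|V-X_T\|^2=o(\mathbb E\|X\|^2),\qquad R=(1+o(1))\,\ell\,\mathbb E|T|,\qquad \mathrm{KL}(P_z\|p)=o(R),$$

*where $P_z$ is the aggregated posterior.*

*Proof sketch.* The lower bound of Theorem 1 remains valid when we perturb the price of information, the scale of $V$, or the amplitudes in $T$. It is tight before perturbation, so its first variations determine the three quantities. See Appendix A.4. □

To leading order, component $k$ thus survives in a given sample exactly when

$$\beta<\frac{Z_k^2\|w_k^*\|^2}{2\sigma^2\log(1/a)}.\tag{3}$$

For example, take $a_k^*=a$ and $\|w_k^*\|=\alpha\tau/t$ with $t>0$ fixed. The retained fraction of the signal energy tends to $(1+t)e^{-t}$, and $R/(\alpha\ell)\to\int_t^\infty s^{-1}e^{-s}ds$.

Theorem 2 describes the sum $Wz+b$. Unmixing requires its individual terms to be correct.

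**Theorem 3 (Unmixing).** *Under the assumptions of Theorem 1, consider any near-minimizer. There exist a permutation $\pi$ and a projector $\Pi$, which removes $o(K)$ leading left singular directions of $W+b\mathbf 1^\top$, with the following properties. Write $\tilde w_j=\Pi(w_j+b)$. For every fixed $\eta>0$:*

*(i) Endmembers. All but $o(K)$ indices $k$ satisfy*

$$\big\|\tilde w_{\pi(k)}/\|\tilde w_{\pi(k)}\|-u_k\big\|\le\eta.$$

*(ii) Abundances.*

$$\mathbb E\,\#\Big\{k:\ \big\|z_{\pi(k)}\tilde w_{\pi(k)}-Z_kw_k^*\mathbf 1_{\{k\in T\}}\big\|>\eta\tau\Big\}=o(\mathbb E|T|).$$

*If $\|W+b\mathbf 1^\top\|_{\mathrm{op}}\le\alpha\tau a^{-o(1)}$, one can take $\Pi=I$.*

*Proof sketch.* The aggregated posterior is close to the prior. This limits the large singular values of the decoder and prevents its active columns from cancelling each other. Almost every retained component then needs an active column of its own. By Theorem 2, the rate pays for only one such column per component. See Appendix A.5. □

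We now ask which $\beta$ best removes the noise, measured by $\mathrm{Err}=\mathbb E\|V-X\|^2$. We work at the critical noise level, where (A4) holds with $\beta=1$. Define

$$\mathrm{Err}^*(\beta)=\sum_k\mathbb E\big[x_k^2\,\mathbf 1_{\{x_k^2\le2\beta\sigma^2\ell\}}\big].$$

For fixed $\beta$, this has the same order $\alpha\sigma^2\ell$ as $\mathbb E\|X\|^2$. So does its increase between two distinct fixed weights.

**Theorem 4 (Task-optimal weight).** *Assume (A1)–(A3), and (A4) with $\tau=\sigma\sqrt{2\ell}$.*

1. *For fixed $\beta>1$, every near-minimizer has $\mathrm{Err}=(1+o(1))\,\mathrm{Err}^*(\beta)$.*
2. *The Bayes risk, with the true endmembers and abundance law known, is $(1+o(1))\,\mathrm{Err}^*(1)$.*
3. *If $\limsup\beta<1$, every near-minimizer has $\mathrm{Err}/\mathbb E\|X\|^2\to\infty$.*

*Proof sketch.* Part 1 follows from Theorem 2. The bounds behind Theorem 1 determine $I(X;Y)$, whose derivative in the signal-to-noise ratio gives part 2. For $\beta<1$, encoding noise peaks gains more than encoding the entire signal. See Appendix A.6. □

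**Proposition 1 (Position of the local threshold).** *Under the assumptions of Theorem 1, $\beta_c/\beta=O(a)$, and $\lambda_{\max}(\mathrm{Cov}\,Y)<\beta\sigma^2$ for large $K$. Under those of Theorem 4, $\beta_c=O(a)$.*

*Proof.* The Dirichlet covariance formula gives $\mathrm{Cov}(Z)\preceq O(1/(K\alpha))I$. By (A3) and (A4),

$$\lambda_{\max}(\mathrm{Cov}\,Y)=\sigma^2+O(a\tau^2)=\sigma^2(1+O(\beta a\ell)).$$

Since $\psi_1(a)\ge a^{-2}$, the second factor of $\beta_c$ is at most $a+1/K=O(a)$. Finally, $a\ell\to0$. For the last claim, take $\beta=1$ in this computation. □

Hence, for the weights of Theorem 1, collapse is a strict local minimum of the Dirichlet model and a global minimum of the linear Gaussian model. At the critical noise level, every $\beta\le\beta_c$ falls under part 3 of Theorem 4. No weight both destabilizes collapse and has minimizers that denoise.

Table 1: Global minimizers of the two linear-decoder models.

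| | **Gaussian β-VAE** | **Sparse Dirichlet β-VAE** |
|---|---|---|
| Unit of collapse | A principal direction, in all samples | One component, in one sample |
| Retained when | $\lambda_j>\beta\sigma^2$ | $x_k^2>2\beta\sigma^2\log(1/a)$ |
| Retained signal | Shrunk by $1-\beta\sigma^2/\lambda_j$ | Not shrunk |
| Decoder learns | Principal directions | Endmember directions |
| Scope | Exact | Leading order, under (A1)–(A4) |

**Practical selection rule.** The asymptotic results suggest the following procedure.

1. Estimate $\sigma^2$ and a typical endmember norm $\|w^*\|$.
2. To discard abundances below $z_{\min}$, set $\beta=z_{\min}^2\|w^*\|^2/(2\sigma^2\log(1/a))$.
3. Keep $\beta$ above one. For denoising, take it close to one.
4. If $\beta>\beta_c$, initialize away from collapse.

## 3 Limitations

The results concern the population objective, an unrestricted encoder, known noise variance and the correct $K$. They are asymptotic, convergence may be slow, and we report no experiments. They do not cover small fixed $K$ or badly conditioned dictionaries. Theorem 3 allows a scale factor per component and a vanishing fraction of errors. We do not know whether its projector is needed for exact minimizers. At $\beta=1$, formula (2) still holds (Appendix A.6), but we do not describe the minimizers. Finally, we do not prove that a training algorithm reaches a near-minimizer.

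## 4 Conclusion

In the sparse regime, a nearly optimal Dirichlet β-VAE with $\beta>1$ learns the true components and hard-thresholds their abundances. Its linear decoder and Dirichlet posterior lose nothing to leading order. At the critical noise level, the best weight lies just above one, far beyond $\beta_c$. Collapse at such a weight is therefore an optimization failure, and lowering $\beta$ below $\beta_c$ makes the global minimizers fit noise.

## A Proofs of the theoretical results

Throughout, $K$ is large and $C$ is a constant independent of $K$ and of the auxiliary parameters $\eta$ and $M$. Those parameters are held fixed while $K\to\infty$. In A.1–A.5 we rescale observations so that $\tau=1$, that is, $2\beta\sigma^2=1/\ell$.

### A.1 Dirichlet and information preliminaries

We use three properties of the abundances.

- **(D1)** $\mathbb E\prod_{k\in B}(\alpha Z_k)\le(Ca)^{|B|}$ for every set $B$. The same holds under the prior.
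- **(D2)** $x_k\le C\alpha Z_k$, and $\mathbb E(\alpha Z_k)^j\le Ca$ for $j=1,2,3$.
- **(D3)** On each fixed compact interval of $(0,\infty)$, the density of $x_k$ lies between two constant positive multiples of $a$.

The first two follow from (A4) and the Dirichlet moment formula. For the third, put $\alpha^*=\sum_ka_k^*$. The Beta density shows that $\alpha^*Z_k$ has density $(1+o(1))a_k^*e^{-s}/s$, locally uniformly in $s>0$. In particular,

$$|T|\le\sum_kx_k\le C\alpha,\qquad a/C\le\mathbb P(k\in T)\le Ca.$$

We also use the Donsker–Varadhan inequality

$$\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f.\tag{4}$$

Apply it conditionally on $Z$ to $f=\langle\varepsilon,h\rangle-\|h\|^2/2$, with $P$ the product of the conditional laws of $\varepsilon$ and $V$. As in Russo and Zou (2016), this gives, for square-integrable $h=h(Z,V)$,

$$\mathbb E\langle\varepsilon,h\rangle\le I(\varepsilon;V\mid Z)+\tfrac12\mathbb E\|h\|^2.\tag{5}$$

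The standard decomposition of the rate (see Alemi et al., 2018) and data processing give

$$R=I(Y;z)+\mathrm{KL}(P_z\|p)\ge I((Z,\varepsilon);V)+\mathrm{KL}(P_z\|p).\tag{6}$$

**Lemma 1 (Cost of a sparse code).** *Let $m\in\Delta^{K-1}$ have $\|m\|_0$ nonzero entries. Let $n>0$, $\delta=\alpha/(n+\alpha)$ and $z\sim q=\mathrm{Dir}(a\mathbf 1+nm)$. Then*

$$\mathrm{KL}(q\|p)\le\ell\|m\|_0+2n,$$

$$\mathbb E[Wz]=(1-\delta)Wm+\delta W\mathbf 1/K,\qquad\mathrm{tr}\,\mathrm{Cov}(Wz)\le\max_j\|w_j\|^2/n.$$

*Proof.* The last two claims follow from the Dirichlet mean and covariance. A Dirichlet vector is a normalized vector of independent Gamma variables. By data processing, the KL is at most the sum of the corresponding Gamma divergences.

Unchanged coordinates contribute zero. For $\gamma>a$, the bound $\psi_1(s)\le s^{-1}+s^{-2}$ gives

$$\mathrm{KL}(\mathrm{Gamma}(\gamma)\|\mathrm{Gamma}(a))=\int_a^\gamma(s-a)\psi_1(s)\,ds\le\gamma-a+\log\frac\gamma a\le\ell+2(\gamma-a).$$

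Summing proves the first claim. □

**Oracle encoders.** To bound $\inf\mathcal L_\beta$ from above, we may let $\gamma$ depend on $(Z,\varepsilon)$. Indeed, for a fixed decoder the per-sample loss depends only on $(Y,\gamma)$ and is continuous. For each $Y$, choose the first almost optimal $\gamma$ in a countable dense set. This measurable encoder does as well as any oracle, up to an arbitrarily small error.

### A.2 Sparse random sets

Following Talagrand (2010), a law $\mu$ on finite sets is *$\rho$-spread* if $\mu(B\subset S)\le\rho^{|B|}$ for all $B$. By (D1) and Markov's inequality, the law of $\{k:\alpha Z_k>s\}$ is $(Ca/s)$-spread. The same holds under the prior.

Call a random set $S$ *generic* if $\mathrm{KL}(P_S\|\mu)=o(\alpha\ell)$ for some $\rho$-spread $\mu$ with $\rho=a^{1-o(1)}$. The next lemma is a Fano-type bound.

**Lemma 2 (Price of locating a component).** *Let $\mu$ be $\rho$-spread, and let $S$ be a random set. Let the set $N$ be a function of a random variable $\Xi$, and put $\mathcal D=\mathbb E\,\mathrm{KL}(P_{S\mid\Xi}\|\mu)$. For every $y>0$,*

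$$\log(1+y)\,\mathbb E|S\cap N|\le\mathcal D+y\rho\,\mathbb E|N|.\tag{7}$$

*In particular, if $\rho=a^{1-o(1)}$ and $\mathbb E|N|\le\alpha e^{o(\ell)}$, then*

$$\mathbb E|S\cap N|\le(1+o(1))\,\mathcal D/\ell+o(\alpha).\tag{8}$$

*Proof.* For fixed $N$, we have $(1+y)^{|S\cap N|}=\sum_{B\subset N}y^{|B|}\mathbf 1_{\{B\subset S\}}$. Its mean under $\mu$ is at most $e^{y\rho|N|}$. Applying (4) conditionally on $\Xi$ gives (7). For (8), choose $y=a^{-1+o(1)}$ such that $y\rho\,\mathbb E|N|\le\alpha$. □

The following lemma controls interference between vectors with unpredictable indices. Its second part uses a Poisson version of Maurey's sampling argument (Pisier, 1981).

**Lemma 3 (Decoupling).** *Let $\Lambda\to\infty$ with $\log\Lambda=o(\ell)$. Let $(v_i)$ be at most $2K$ deterministic vectors of norm at most one, whose matrix has operator norm at most $\Lambda$. Write $i\sim j$ if $i\ne j$ and $|\langle v_i,v_j\rangle|>\Lambda^{-3}$. Let $S$ be a generic set of indices.*

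*(i) The expected number of elements of $S$ with a neighbor in $S$ is $o(\alpha)$.*

*(ii) Let $c$ be a random vector, with arbitrary dependence on $S$, such that $\|c\|_1\le\Lambda\alpha$ and $\mathbb E\|\sum_ic_iv_i\|^2\le\Lambda\alpha$. Say that $j$ is disturbed by $c$ if*

$$|c_j|+\sum_{i\sim j}|c_i|\le\Lambda\qquad\text{and}\qquad\Big|\sum_{i\ne j,\ i\not\sim j}c_i\langle v_i,v_j\rangle\Big|>\frac1\Lambda.$$

*The expected number of disturbed elements of $S$ is $o(\alpha)$.*

*Proof of (i).* Since $\sum_i\langle v_i,v_j\rangle^2\le\Lambda^2$, all degrees are at most $\Lambda^8$. Let $B$ be the set being counted. Its induced graph has no isolated vertex, so it is spanned by disjoint stars with at least one leaf each.

Put $\theta=a^{-1/4}$. Summing over all collections of disjoint stars gives

$$\mathbb E_\mu\theta^{|B|}\le\Big(1+\theta\rho\big((1+\theta\rho)^{\Lambda^8}-1\big)\Big)^{2K}\le\exp(4K\Lambda^8\theta^2\rho^2)=e^{o(\alpha)}.$$

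By (4), $(\ell/4)\,\mathbb E|B|=o(\alpha\ell)$.

*Proof of (ii).* Given $(S,c)$, draw independent $n_i\sim\mathrm{Poisson}(|c_i|/\Lambda^2)$. Set

$$\Xi_i=\mathrm{sign}(c_i)\,n_i,\qquad g=\Lambda^2\sum_i\Xi_iv_i,\qquad N=\{j:|\langle g,v_j\rangle|>1/(2\Lambda)\}.$$

Conditionally, $g$ has mean $\sum_ic_iv_i$ and total variance at most $\Lambda^3\alpha$. Thus $\mathbb E|N|\le4\Lambda^4\,\mathbb E\|g\|^2\le8\Lambda^7\alpha$.

Comparing the law of $\Xi$ with the law on integer vectors proportional to $a^{\|\cdot\|_1}$ bounds its entropy:

$$H(\Xi)\le\ell\,\mathbb E\|\Xi\|_1+2K\log\frac{1+a}{1-a}\le\frac{\alpha\ell}\Lambda+C\alpha.$$

Hence $\mathcal D=I(S;\Xi)+\mathrm{KL}(P_S\|\mu)=o(\alpha\ell)$, and (8) gives $\mathbb E|S\cap N|=o(\alpha)$.

It remains to show that, given $(S,c)$, a disturbed $j$ belongs to $N$ with probability bounded below. With probability at least $e^{-1/\Lambda}$, neither $j$ nor any of its neighbors is sampled.

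Let $F$ be the contribution of all other indices to $\langle g,v_j\rangle$, which is independent of that event. Its mean $f$ satisfies $|f|>1/\Lambda$. Its Poisson jumps have size at most $1/\Lambda$. If $\nu$ is its variance, its fourth cumulant is therefore at most $\nu f^2$, and

$$\mathbb EF^4\le8f^4+8(3\nu^2+\nu f^2)\le24(\mathbb EF^2)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(|F|>|f|/2)\ge1/50$, as required. □

**Lemma 4 (Additivity of energies).** *Let $Q$ be a deterministic orthogonal projector. For any random $c$ with $|c_k|\le C\alpha Z_k$,*

$$\mathbb E\Big\|Q\sum_kc_ku_k\Big\|^2=\sum_k\|Qu_k\|^2\,\mathbb Ec_k^2+o(\alpha).$$

*Proof.* Fix $M>1$. The coordinates with $\alpha Z_k\notin(1/M,M]$ contribute at most $C\alpha/M$ to $\mathbb E\|c\|^2$. This follows from $\sum_kZ_k=1$ for the small ones and from the third moment in (D2) for the large ones. By (A3), deleting them changes both sides by at most $C\alpha/\sqrt M$.

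After deletion, apply Lemma 3 with $v_k=Qu_k$, $\Lambda=\ell$ and $S=\{k:\alpha Z_k>1/M\}$. Put $r_j=\sum_{i\ne j}c_i\langle v_i,v_j\rangle$. Then $|r_j|\le1/\ell$ on $S$, outside a set $B$ with $\mathbb E|B|=o(\alpha)$.

Also $\|r\|\le C\|c\|\le C\sqrt{M\alpha}$. The off-diagonal terms therefore satisfy

$$\mathbb E\Big|\sum_jc_jr_j\Big|\le C\alpha/\ell+CM\sqrt{M\alpha\,\mathbb E|B|}=o(\alpha).$$

Let $M\to\infty$. □

In particular, $\mathbb E\|X\|^2=\sum_k\mathbb Ex_k^2+o(\alpha)$ has order $\alpha$. Since $\|\mathbb EX\|^2\le CKa^2=o(\alpha)$, this also gives the collapsed loss stated after Theorem 1.

### A.3 Proof of Theorem 1

Define

$$G(V)=\mathbb E\big[2\langle Y,V\rangle-\|V\|^2\big],\qquad\Phi(\lambda)=\sum_k\mathbb E(x_k^2-\lambda)_+.$$

Expanding the square in (1) gives

$$\frac{\mathcal L_\beta-D/2}{\beta\ell}=\mathbb E\|X\|^2-G(V)+\frac R\ell.\tag{9}$$

We prove the lower bound in a form that allows the perturbations needed for Theorem 2.

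**Lemma 5 (Rate–distortion bound).** *Fix $\lambda>0$ with $\liminf\lambda\beta>1$. Let $X'=\sum_k\xi_ku_k$, where the $\xi_k$ are functions of $Z$ with $0\le\xi_k\le C\alpha Z_k$. For any square-integrable $V$, with $I=I((Z,\varepsilon);V)$,*

$$\mathbb E\big[2\langle X'+\sigma\varepsilon,V\rangle-\|V\|^2\big]\le\frac{\lambda I}\ell+\sum_k\mathbb E(\xi_k^2-\lambda)_++o(\alpha).\tag{10}$$

*Proof.* Fix $\eta\in(0,1/6)$ with $1/(\lambda\beta)\le1-3\eta$. Define

$$S=\{k:\alpha Z_k>\eta^2\},\qquad N=\{k:\langle u_k,V\rangle>\eta\}.$$

Then $|S|\le\alpha/\eta^2$ and $|N|\le C\|V\|^2/\eta^2$. Let $P$ project onto the span of $\{u_k:k\in S\}$. This projector is a function of $Z$.

*Noise.* Inequality (5) with $h=(2\sigma\ell/\lambda)P^\perp V$ gives

$$2\sigma\,\mathbb E\langle\varepsilon,P^\perp V\rangle\le\frac\lambda\ell I(\varepsilon;V\mid Z)+(1-3\eta)\,\mathbb E\|P^\perp V\|^2.$$

Since $\sigma^2\to0$, Young's inequality gives

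$$2\sigma\,\mathbb E\langle P\varepsilon,V\rangle\le\eta\,\mathbb E\|V\|^2+\sigma^2\,\mathbb E|S|/\eta=\eta\,\mathbb E\|V\|^2+o(\alpha).$$

*Signal.* By (A3), $\|X'_{S^c}\|^2\le C\eta^2\alpha$. Hence, pointwise,

$$\begin{aligned}
2\langle X'_{S^c},V\rangle&\le\eta\|V\|^2+C\eta\alpha,\\
2\langle X'_{S\setminus N},V\rangle&\le C\eta\alpha,\\
2\langle X'_{S\cap N},V\rangle&\le(1-3\eta)\|PV\|^2+\|X'_{S\cap N}\|^2/(1-3\eta).
\end{aligned}$$

Add the five bounds and use $\mathbb E\|X'_{S\cap N}\|^2\le C\alpha$. The left side of (10) is at most

$$\frac\lambda\ell I(\varepsilon;V\mid Z)-\eta\,\mathbb E\|V\|^2+\mathbb E\|X'_{S\cap N}\|^2+C\eta\alpha+o(\alpha).$$

By Lemma 4,

$$\mathbb E\|X'_{S\cap N}\|^2\le\sum_k\mathbb E(\xi_k^2-\lambda)_++\lambda\,\mathbb E|S\cap N|+o(\alpha).$$

Finally, (7) with $\mu=P_S$, $\Xi=V$ and $y=1/a$ gives

$$\mathbb E|S\cap N|\le\frac{I(Z;V)}\ell+\frac C{\eta^4\ell}\,\mathbb E\|V\|^2.$$

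The last term is absorbed by $-\eta\,\mathbb E\|V\|^2$. Use $I=I(Z;V)+I(\varepsilon;V\mid Z)$ and let $\eta\to0$. □

**Lower bound.** A model with finite loss has square-integrable $V$. Apply Lemma 5 with $\xi=x$ and $\lambda=1$, together with (6). The right side of (9) is at least

$$\sum_k\mathbb Ex_k^2-\Phi(1)-o(\alpha)=\sum_k\mathbb E\min(x_k^2,1)-o(\alpha).$$

This holds for every sequence of models, and uses no property of the prior, posterior family or decoder.

**Upper bound.** Take $b=0$, $w_k=w_k^*$ for $k<K$, and $w_K=0$. Let $m_k=Z_k\mathbf 1_{\{k\in T\}}$ for $k<K$, and put the remaining mass on coordinate $K$. Use the oracle encoder of Lemma 1 with $n=\alpha\sqrt\ell$, so that $\delta\to0$.

We have

$$\mathbb E\|Wm-X_T\|^2\le Ca,\qquad\|W\mathbf 1/K\|^2\le Ca\alpha,\qquad\max_j\|w_j\|^2/n\le C\alpha/\sqrt\ell.$$

Therefore $\mathbb E\|V-X_T\|^2=o(\alpha)$ and $R/\ell\le\mathbb E|T|+o(\alpha)$. This $V$ is independent of $\varepsilon$. By Lemma 4, the right side of (9) equals

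$$\mathbb E\|X-V\|^2+R/\ell\le\sum_k\mathbb E\min(x_k^2,1)+o(\alpha).$$

This proves (2). The upper bound did not use $\beta>1$. □

### A.4 Proof of Theorem 2

Let $I=I((Z,\varepsilon);V)$. A near-minimizer satisfies $G(V)-R/\ell=\Phi(1)+o(\alpha)$. Comparing with Lemma 5 and (6) gives

$$R-I=o(\alpha\ell),\qquad\mathrm{KL}(P_z\|p)=o(\alpha\ell),\qquad G(V)-I/\ell=\Phi(1)+o(\alpha).\tag{11}$$

**Rate.** By (D3), $\Phi(1\pm\eta)=\Phi(1)\mp\eta\,\mathbb E|T|+O(\eta^2\alpha)$. Apply Lemma 5 with $\lambda=1\pm\eta$ for small $\eta$, and subtract (11). This yields $|I/\ell-\mathbb E|T||\le C\eta\alpha+o(\alpha)$. Hence

$$R/\ell=\mathbb E|T|+o(\alpha),\qquad G(V)=\mathcal E+o(\alpha),\qquad\mathcal E:=\mathbb E\sum_{k\in T}x_k^2.$$

**Norm.** For fixed $s\in(0,1)$, the vector $sV$ carries the same information as $V$. Lemma 5 and (11) give $G(sV)\le G(V)+o(\alpha)$. Since $G(sV)=sG(V)+s(1-s)\mathbb E\|V\|^2$, letting $s\uparrow1$ gives

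$$\mathbb E\|V\|^2\le\mathcal E+o(\alpha).$$

**Correlation.** Apply Lemma 5 with $\lambda=1$ and $X'=X-\eta X_T$. By (D2) and (D3),

$$G(V)-2\eta\,\mathbb E\langle X_T,V\rangle-I/\ell\le\Phi(1)-2\eta\mathcal E+C\eta^2\alpha+o(\alpha).$$

Subtracting (11) and letting $\eta\to0$ gives $\mathbb E\langle X_T,V\rangle\ge\mathcal E-o(\alpha)$.

Lemma 4 gives $\mathbb E\|X_T\|^2=\mathcal E+o(\alpha)$. Expanding the square now yields $\mathbb E\|V-X_T\|^2=o(\alpha)$. The theorem follows because $\mathbb E|T|$ and $\mathbb E\|X\|^2$ have order $\alpha$. □

### A.5 Proof of Theorem 3

The proof has four steps:

1. We bound all but $o(K)$ singular values of the decoder.
2. We split the reconstruction error along a graph of correlated columns.
3. We use the rate to show that this graph is almost a matching.
4. We show that one permutation describes the matching across samples.

Write $A=(W+b\mathbf 1^\top)/\alpha$ and $\zeta=\alpha z$, so that $V=A\zeta$ and $\sum_j\zeta_j=\alpha$.

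**Step 1: singular values.** By Theorem 2, the event $\{\|A\zeta\|^2\le C\alpha\}$ has probability at least $1/2$ under $P_z$. By (11) and data processing for its indicator, its prior probability is at least $e^{-\epsilon\alpha\ell}$, for some $\epsilon\to0$. We may assume $\epsilon\ge1/\ell$.

Let $H$ have independent $\mathrm{Gamma}(a)$ coordinates. Its sum is independent of its normalization, and is at most $2\alpha$ with probability at least $1/2$. Therefore

$$\mathbb Ee^{-\|AH\|^2}\ge\tfrac12e^{-4C\alpha-\epsilon\alpha\ell}\ge e^{-C'\epsilon\alpha\ell}.\tag{12}$$

Set $r=\lceil\sqrt\epsilon K\rceil$. Let $s_{2r}$ be the $2r$-th singular value of $A$, and put $d=s_{2r}\sqrt{r/K}$. Suppose $d>0$, since otherwise there is nothing to bound.

Projecting out a subspace of dimension less than $r$ leaves $A$ with squared Frobenius norm at least $rs_{2r}^2$. We can thus choose columns $j_1,\dots,j_r$, each at distance at least $d$ from the span of the preceding ones.

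The Gamma density is decreasing, and $\mathbb P(H_1\le t)\le t^a/\Gamma(1+a)\le(2t)^a$. Let $E$ be an independent standard exponential variable. For $d'\ge d$ and any real $y$,

$$\mathbb Ee^{-(d'H_1-y)^2}=\mathbb P(|d'H_1-y|\le\sqrt E)\le\mathbb P(H_1\le2\sqrt E/d)\le(4/d)^a.$$

Bound $\|AH\|^2$ from below by the sum of its $r$ squared coordinates in the Gram–Schmidt basis of the chosen columns. The variable $H_{j_i}$ appears only in the first $i$ coordinates. Integrating $H_{j_1},\dots,H_{j_r}$ in this order gives

$$\mathbb Ee^{-\|AH\|^2}\le(4/d)^{ar}.$$

With (12), this implies $\log(d/4)\le C'\sqrt\epsilon\,\ell$. Hence $s_{2r}\le e^{o(\ell)}$.

Let $\Pi$ remove the leading $2r$ left singular directions of $A$, and put $\omega_j=\tilde w_j/\alpha$. Choose $\Lambda_0\to\infty$ with $\log\Lambda_0=o(\ell)$ and $\|\Pi A\|_{\mathrm{op}}\le\Lambda_0$. Under the norm bound at the end of the theorem, this is possible with $\Pi=I$.

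By Lemma 4 and (A3),

$$\mathbb E\|(I-\Pi)X_T\|^2\le Ca\sum_k\|(I-\Pi)u_k\|^2+o(\alpha)\le Car+o(\alpha)=o(\alpha).$$

Together with Theorem 2, this gives

$$\mathbb E\Big\|\sum_j\zeta_j\omega_j-X_T\Big\|^2=o(\alpha).\tag{13}$$

**Step 2: splitting the error.** Put $\Lambda=\Lambda_0^3$ and $\widehat S=\{j:\zeta_j>1/\Lambda\}$. The set $T$ is generic by (D1), and $\widehat S$ is generic by (11). The omitted coordinates satisfy

$$\Big\|\sum_{j\notin\widehat S}\zeta_j\omega_j\Big\|^2\le\Lambda_0^2\alpha/\Lambda=o(\alpha).$$

Use two disjoint copies of $\{1,\dots,K\}$, called the true side and the learned side. Assign vectors and coefficients by

$$v_k=u_k,\quad c_k=-x_k\mathbf 1_{\{k\in T\}}\qquad\text{on the true side},$$

$$v_j=\omega_j/\Lambda_0,\quad c_j=\Lambda_0\zeta_j\mathbf 1_{\{j\in\widehat S\}}\qquad\text{on the learned side}.$$

Then $\|c\|_1\le2\Lambda_0\alpha$. By (13), $g=\sum_ic_iv_i$ has $\mathbb E\|g\|^2=o(\alpha)$. Lemma 3 applies to this family, with either $T$ or $\widehat S$ as the generic set.

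Consider the graph of Lemma 3 restricted to $T\sqcup\widehat S$. Call a connected component $B$ *simple* if it has at most one vertex on each side and $|c_i|\le\Lambda_0^2$ for all $i\in B$. Write $e_B=\sum_{i\in B}c_iv_i$.

*Claim. For fixed $\eta>0$, the expected number of simple components with $\|e_B\|>\eta$ is $o(\alpha)$.*

By Lemma 3(ii), we may discard those containing a vertex disturbed by $c$. Let $\mathcal F$ be the remaining family, and set $h_B=e_B/\|e_B\|$. For $i\in B\in\mathcal F$, we have $|\langle v_i,g-e_B\rangle|\le1/\Lambda$. Thus

$$\langle h_B,g\rangle\ge\eta-\frac{2\Lambda_0^2}{\eta\Lambda}\ge\frac\eta2.\tag{14}$$

Choose $\mathcal H\subset\mathcal F$ to maximize $2|\mathcal H|-\|\sum_{B\in\mathcal H}h_B\|^2$, and put $h=\sum_{B\in\mathcal H}h_B$. Comparison with the empty family gives $\|h\|^2\le2|\mathcal H|$. By (14) and Cauchy–Schwarz, $|\mathcal H|\le8\|g\|^2/\eta^2$. So $\mathbb E|\mathcal H|=o(\alpha)$.

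For $B\in\mathcal F\setminus\mathcal H$, maximality gives $\langle h_B,h\rangle\ge1/2$. Write $h=\sum_ic_i'v_i$, where $c'$ is supported on the components in $\mathcal H$ and $|c_i'|\le|c_i|/\eta$. Both $\|c'\|_1$ and $\|h\|^2$ are at most $2\|c\|_1/\eta\le\Lambda\alpha$, so Lemma 3(ii) applies to $c'$.

The vector $c'$ vanishes on $B$ and on all its neighbors. If no vertex of $B$ were disturbed by $c'$, we would have $|\langle h_B,h\rangle|\le2\Lambda_0^2/(\eta\Lambda)<1/2$. Hence each such $B$ contains a disturbed vertex, and $\mathbb E|\mathcal F\setminus\mathcal H|=o(\alpha)$. This proves the claim.

**Step 3: one column per component.** Let $N$ be the set of all learned indices adjacent to $T$, whether active or not. Then $|N|\le C\Lambda^8\alpha$. Apply (8) with $\Xi=(Z,\varepsilon)$ and with $\mu$ the prior law of $\widehat S$. Data processing gives $\mathcal D\le R$, so Theorem 2 yields

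$$\mathbb E|\widehat S\cap N|\le\mathbb E|T|+o(\alpha).$$

By (D1), the expected number of paths $k\sim j\sim k'$ with distinct $k,k'\in T$ is at most $CK\Lambda^{16}a^2=o(\alpha)$. Let $d_k$ count the neighbors of $k$ in $\widehat S$. It follows that

$$\mathbb E\sum_{k\in T}(d_k-1)\le o(\alpha).\tag{15}$$

In the rest of the proof, all counts of vertices are in expectation. By Lemma 3(i), only $o(\alpha)$ vertices have a neighbor on their own side. At most $2\alpha/\Lambda_0$ have $|c_i|>\Lambda_0^2$.

Any other $k\in T$ with $d_k=0$ is a simple component with $\|e_B\|=x_k>1$. By the claim, only $o(\alpha)$ elements of $T$ therefore have $d_k=0$. Then (15) gives

$$\mathbb E\sum_{k\in T}d_k\mathbf 1_{\{d_k\ge2\}}=o(\alpha).$$

Call a vertex exceptional if it has a neighbor on its own side, or a coefficient larger than $\Lambda_0^2$ in absolute value. Also call exceptional any vertex with at least two neighbors on the opposite side, together with those neighbors. The preceding bounds show that there are $o(\alpha)$ exceptional vertices.

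A nonexceptional vertex has degree at most one. It lies in a simple component unless its neighbor is exceptional, and each exceptional vertex has at most one nonexceptional neighbor. So all but $o(\alpha)$ vertices lie in simple components.

The claim now gives two conclusions.

- **(a)** All but $o(\alpha)$ indices $k\in T$ are matched to distinct columns $j$ with $\|\zeta_j\omega_j-x_ku_k\|\le\eta$.
- **(b)** All but $o(\alpha)$ unmatched columns satisfy $\|\zeta_j\omega_j\|\le\eta$.

In (b), columns outside $\widehat S$ are covered by $\|\zeta_j\omega_j\|\le\Lambda_0/\Lambda\to0$.

**Step 4: the permutation.** Say that column $j$ *points to* $k$ if $\omega_j\ne0$ and $\|\omega_j/\|\omega_j\|-u_k\|<1/(2C_0)$. This relation is deterministic. By (A3), each column points to at most one endmember.

Take $\eta<1/(4C_0)$. Since $x_k>1$, a matched pair in (a) satisfies

$$\big\|\omega_j/\|\omega_j\|-u_k\big\|\le2\eta,\tag{16}$$

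so $j$ points to $k$. Because $\mathbb P(k\in T)\ge a/C$, all but $o(K)$ endmembers have a column pointing to them. There are only $K$ columns, so all but $o(K)$ endmembers have exactly one. Call it $\pi(k)$, and extend $\pi$ to a permutation. This definition does not depend on $\eta$.

Since $\mathbb P(k\in T)\le Ca$, the remaining $o(K)$ endmembers account for $o(\alpha)$ elements of $T$. Thus all but $o(\alpha)$ matched pairs have the form $(k,\pi(k))$. As $\zeta_j\omega_j=z_j\tilde w_j$, conclusions (a) and (b) prove (ii). Inequality (16) and $\mathbb P(k\in T)\ge a/C$ prove (i), since $\eta$ is arbitrary. □

### A.6 Proof of Theorem 4

Here we rescale so that $\sigma=1$. Then $\mathbb E\|X\|^2$ has order $\alpha\ell$.

**Proof of 1.** For fixed $\beta>1$, (A4) holds with a modified constant. Theorem 2 and Lemma 4 give

$$\mathrm{Err}=\mathbb E\|X_{T^c}\|^2+o(\alpha\ell)=\mathrm{Err}^*(\beta)+o(\alpha\ell).$$

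**Proof of 2.** Let $J(t)=I(X;\sqrt tX+\varepsilon)$. We first show that, for fixed $t>0$,

$$J(t)=\sum_k\mathbb E\min\{tx_k^2/2,\ell\}+o(\alpha\ell).\tag{17}$$

Scaling the endmembers only changes $C_0$, so it suffices to take $t=1$.

The true generative model with its exact posterior has loss $D/2+\beta J(1)$. Applying the general lower bound of Theorem 1 and letting $\beta\downarrow1$ proves the lower bound in (17).

Conversely, the expected negative ELBO is at least the differential entropy of $Y$. This reads $D/2+J(1)\le\inf\mathcal L_1$. The upper bound of A.3, valid at $\beta=1$, completes the proof of (17). It also proves (2) at $\beta=1$.

For square-integrable $X$, Guo et al. (2005) show that $J$ is concave and that $2J'(1)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. Therefore the Bayes risk is at least

$$\frac{2(J(1+\eta)-J(1))}\eta\ge\mathrm{Err}^*\Big(\frac1{1+\eta}\Big)-o(\alpha\ell).$$

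By part 1, it is at most $\mathrm{Err}^*(1+\eta)+o(\alpha\ell)$. By (D3), both bounds are within $C\eta\alpha\ell+o(\alpha\ell)$ of $\mathrm{Err}^*(1)$. Let $\eta\to0$.

**Proof of 3.** We use the identity

$$2\mathcal L_\beta-D=\mathrm{Err}-2\,\mathbb E\langle\varepsilon,V-X\rangle+2\beta R.\tag{18}$$

Fix $\beta'$ with $\limsup\beta<\beta'<1$. We first construct a model that encodes noise.

Assumption (A3) implies $D\ge K/C_0^2$. Put $d=\min(D,K-1)$, $h=\sqrt{2\beta'\ell}$ and

$$L=d\,\mathbb P(\varepsilon_1>h)=Ka^{\beta'+o(1)}.$$

Let $B=\{j\le d:\varepsilon_j>h\}$, replaced by the empty set if its size exceeds $2L$. The binomial variance bound gives $\mathbb E|B|=(1-o(1))L$.

Take $b=0$ and $w_j=2Lh\,e_j$ for $j\le d$, where $e_j$ is the standard basis vector. Set the other columns to zero. Give $m$ mass $1/(2L)$ at each $j\in B$, and put the remaining mass at $K$. Then $Wm=h\mathbf 1_B$.

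Use the oracle encoder of Lemma 1 with $n=L\sqrt\ell$. We have $\delta\to0$, $\|W\mathbf 1/K\|^2\le4Lh^2$ and $\mathbb E\|X\|^2=o(L\ell)$. Consequently,

$$\mathrm{Err}=(1+o(1))h^2L,\qquad\mathbb E\langle\varepsilon,V-X\rangle\ge(1-o(1))h^2L,\qquad R\le(1+o(1))L\ell.$$

By (18), this model has $2\mathcal L_\beta-D\le-2(\beta'-\beta-o(1))L\ell$. Every near-minimizer thus satisfies

$$2\,\mathbb E\langle\varepsilon,V-X\rangle-2\beta R-\mathrm{Err}\ge Ka^{\beta'+o(1)}.\tag{19}$$

Passing to subsequences, it suffices to treat two cases.

- If $\beta\ge1/4$, apply (5) to $(V-X)/\beta$ and use (6). The left side of (19) is at most $(1/\beta-1)\,\mathrm{Err}\le3\,\mathrm{Err}$.
- If $\beta<1/4$, take $\beta'=1/3$. The vector $V-X$ lies in a fixed subspace of dimension at most $2K$. The left side of (19) is therefore at most $2\sqrt{2K\,\mathrm{Err}}$, which gives $\mathrm{Err}\ge Ka^{2/3+o(1)}$.

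In both cases $\mathrm{Err}/(Ka\ell)\to\infty$. □
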